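# An Exact Feasibility Criterion for Peak-Limited Energy-Neutral Source-Channel Coding with Stationary Ergodic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-harvesting sensor pays for compression and for transmission from one random supply. Castiglione, Simeone, Erkip and Zemen used mean-rate conditions to study which average distortions it can sustain with a stable data queue. This work gives a necessary and sufficient condition that also decides whether the optimal distortion itself can be sustained. It applies to any number of time-division sensors and to every jointly stationary ergodic input, without convexity or mixing assumptions. Storage is unlimited, per-slot energies and rates are bounded, source blocks may be skipped, and either the state alphabet is finite or slots may be time-shared. The condition is that the mean-rate constraints can be met, and that the actions compatible with them can causally keep the queues from running empty. No further condition against overflow is needed. For one sensor, an explicit stochastic lower bound on the backlog follows, which is attained under time sharing and one additional hypothesis. Finally, a system is exhibited in which no policy chosen from the marginal statistics attains the optimal distortion for all ergodic inputs that allow it.

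## I. Introduction

A self-powered sensor can spend a unit of energy on a shorter description of its measurements or on a faster link. A data queue between the two encoders lets it do each at a favorable time. The basic design question is how small the average distortion can be while this queue stays stable.

Castiglione, Simeone, Erkip and Zemen posed this question for stationary ergodic inputs in [1]. Their main result (Propositions 3 and 5 there) compares mean source rate, channel rate and energy. It concludes that one fixed allocation per source state and one per channel state suffice. Two matters are left unsettled. The necessary condition applies Jensen's inequality to a function that is convex only in each variable separately, and it fails for one of the compression models of [1] (Example 12 below). Also, the argument assumes a strictly negative queue drift, whereas optimal operation typically forces zero drift. Randomization is the standard remedy for the first matter. The second is the subject of this paper.

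Later work on this model concerns the approach to the optimum. Castiglione and Matz [2] study how the excess distortion decays with battery and memory size for Markov inputs. Tapparello, Simeone and Rossi [3] obtain near-optimal multihop policies for i.i.d. inputs. Srivastava and Koksal [4] treat finite storage with exogenous data. For general networks, Neely [5] identifies the closure of the capacity region and proves strong stability in its interior under a decaying-memory assumption.

Less is known at the optimum itself. Delay diverges there in the setting of Berry and Gallager [6], but it stays finite in one case of the controlled M/M/1 queue of Vineeth and Mukherji [7]. An uncontrolled critical queue with dependent input can be stable [8], [9], while the critical push-pull network cannot be stabilized [10]. We know of no earlier exact criterion for controlled queues with general stationary ergodic input. Ours is a stochastic analogue of the unknown-initial-credit condition for energy games on finite graphs [11]. The proofs also borrow facial reduction [12], proportional betting [13] and saving energy before transmitting [14].

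The contributions, all under the assumptions of Sec. II, are the following. (*i*) We characterize the feasible distortion vectors exactly, boundary included (Sec. III). (*ii*) For one sensor we make the criterion explicit and bound the limiting backlog from below. The bound is attained when slots can be time-shared and balancing the queue also balances energy and distortion (Sec. IV). (*iii*) We prove that, in a specific system, marginal statistics do not suffice to select an optimal policy, even when one is known to exist (Sec. V).

## II. System Model

We use the model of [1], written for $L\ge1$ sensors at once. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm.

In slot $k$ the sensors harvest energies $E_k\in\mathbb R_+^L$. The state $S_k$, with values in a Polish space $\mathcal S$, collects all observation and channel qualities. The *input* $\omega_k=(E_k,S_k)$, $k\in\mathbb Z$, is jointly stationary and ergodic, and $\bar E=\mathbb E[E_0]$ has finite positive coordinates. Let $\mathcal F_k$ be the completed $\sigma$-field generated by $(\omega_j)_{j\le k}$.

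### A. Source and Channel Actions

In state $s$, each source encoder selects a distortion, an energy and a number of bits $(D,T_s,f)$ from a compact set that depends measurably on $s$. This set contains $(d_{max},0,0)$, which means skipping the block.

At most one sensor $l$ transmits. It selects an energy $T_t\in[0,T_{max}]$ and offers service $g\in[0,g_l(s,T_t)]$. The function $g_l$ is measurable in $s$, continuous and non-decreasing in $T_t$, and zero at $T_t=0$. We assume $\Pr(g_l(S_0,T_{max})>0)>0$.

All these quantities lie in $[0,B]$ for a constant $B$. Such *peak limits* are used in [3] but not in [1]; see Remark 11.

An *action* is the resulting vector $a=(D,T,f,g)\in\mathbb R_+^{4L}$, where $T=T_s+T_t$. Its *flow* is $x(a)=f-g\in\mathbb R^L$. The set $\mathcal A(s)$ of actions is a Minkowski sum of $L+1$ compact sets, one for each source encoder and one for the channel. Its convex hull is $\bar{\mathcal A}(s)$. The *idle* action skips all blocks and sends nothing. We treat two models.

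- In the *finite model*, $\mathcal S$ is finite and the allowed actions are $\mathcal A(s)$, as in [1].
- In the *time-sharing model*, $\mathcal S$ is arbitrary and the allowed actions are $\bar{\mathcal A}(s)$.

**Example 1.** Take one sensor with the compression model of [1, Example 1] and a constant observation quality. Set its parameters $b,\zeta,\eta,T_s^{max}$ to one, rescale distortion to $[0,1]$, and measure rates in nats per channel use. With the Shannon rate for a channel gain $h$,

$$D=e^{-fT_s},\qquad 0\le T_s\le1,\qquad g\le\log(1+hT_t).$$

We use the peak limits $f\le2$ and $T_t\le2$.

### B. Problem Definition

A *policy* selects an allowed action $a_k$ from $\omega_1,\dots,\omega_k$ and an independent random seed. Batteries and data buffers are unlimited. Starting from $\tilde E_1=E_1$ and $X_1=0$, they obey

$$T_k\le\tilde E_k,\qquad \tilde E_{k+1}=\tilde E_k-T_k+E_{k+1},\qquad X_{k+1}=[X_k-g_k]^++f_k. \tag{1}$$

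A policy is *$\bar D$-feasible* if $\limsup_n\frac1n\sum_{k\le n}D_k\le\bar D$ almost surely (a.s.) and $X_k$ converges in distribution to a law on $\mathbb R_+^L$. We call this law the *backlog law* of the policy. The vector $\bar D$ is *feasible* if such a policy exists.

## III. Exact Stability Under a Distortion Constraint

This section states the criterion, proves its two directions, and compares it with [1].

### A. The Criterion

A *rule* is a measurable map $b$ with $b(s)\in\bar{\mathcal A}(s)$. It is a *plan* for $\bar D$ if the random action $b(S_0)$ satisfies

$$\mathbb E[D]\le\bar D,\qquad \mathbb E[T]\le\bar E,\qquad \mathbb E[f]=\mathbb E[g]. \tag{2}$$

We first isolate the actions that are compatible with (2).

**Lemma 2.** *If a plan exists, there is a measurable family of nonempty compact faces $F(s)$ of $\bar{\mathcal A}(s)$ with two properties.*

*(a) Every random action in $\bar{\mathcal A}(S_0)$ that satisfies (2) lies in $F(S_0)$ a.s.*

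*(b) Let $M$ be the set of means $\mathbb E[b(S_0)]$ of $F$-valued rules. Some plan has its mean $\bar b$ in the relative interior of $M$.*

*Proof.* Start with $F=\bar{\mathcal A}$, for which (a) holds. The means of plans form a convex subset of $M$. If (b) fails, some linear functional $\ell$ is non-constant on $M$ and is minimized over $M$ at all these means [15, Thm. 11.6].

Replace $F(s)$ by the set of minimizers of $\ell$ on $F(s)$. By the measurable maximum theorem [16, Thm. 18.19], the new family is measurable and has a measurable selection. Hence $\min_M\ell=\mathbb E[\min_{F(S_0)}\ell]$. A random action $a$ satisfying (2) has the same mean as the plan $\mathbb E[a\mid S_0]$, so it minimizes $\ell$ a.s. Thus (a) persists. The dimension of $M$ drops at each step, so the procedure stops. ∎

By (b), every $F$-valued rule can be mixed with positive weight into a random action satisfying (2). Together with (a), this determines $F$ up to a null set.

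A linear functional is minimized over a Minkowski sum term by term. The proof therefore also gives

$$F(s)=\operatorname{conv}F_0(s)+\dots+\operatorname{conv}F_L(s), \tag{3}$$

where $F_i(s)$ is a compact subset of the $i$th summand of $\mathcal A(s)$. Within one summand, each flow lies on a coordinate axis and all flows have the same sign.

**Definition 3.** A *reserve of level* $K\in[0,\infty)$ consists of an event $A\in\mathcal F_0$ with $\Pr(A)>0$ and $\mathcal F_k$-measurable actions $y_k\in F(S_k)$, $k\ge1$, such that a.s. on $A$

$$\sum_{k=1}^n x(y_k)\ge-K\mathbf 1\qquad\text{for all }n\ge1. \tag{4}$$

**Theorem 4.** *In both models of Sec. II, $\bar D$ is feasible if and only if a plan for $\bar D$ exists and the associated family $F$ has a reserve.*

**Remark 5.** Condition (4) says that, after some histories, $K$ stored bits per sensor suffice to use $F$ forever without running out of data. The actions $y_k$ may overspend energy, violate the distortion target and send the queues to infinity. The theorem says that all these defects can be repaired.

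Three cases are immediate.

- If some plan has distortion strictly below $\bar D$ in every coordinate, the idle action can be mixed in. It then lies in $F(S_0)$ and gives a reserve with $K=0$. So (4) matters only on the boundary, which contains every Pareto-optimal distortion vector.
- Under the sufficient condition of [1, Prop. 5], we have $L=1$ and $\mathbb E[f]<\mathbb E[g]$. Withholding service with a suitable positive probability gives (2). Hence $F(S_0)$ contains an action with $g=0$, and again $K=0$ works.
- For i.i.d. input, a reserve exists exactly when $F(S_0)$ a.s. contains an action with nonnegative flow. Otherwise, separation gives a rational $w\ge0$ and $\delta>0$ with $w\cdot x\le-\delta$ on $F(s)$ for a set of states of positive probability. Long runs of these states violate (4).

### B. Necessity

We prove a stronger statement that also covers nearly feasible targets.

**Proposition 6.** *Let $\pi^i$ be $\bar D^i$-feasible policies with $\bar D^i\to\bar D$. Suppose that their backlog laws converge weakly to a law $\mu$ on $[0,\infty]^L$. Then a plan for $\bar D$ exists. For every $K$ with $\mu([0,K]^L)>0$, there is a reserve of level $K$ with $\Pr(A)\ge\mu([0,K]^L)$.*

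**Remark 7.** A constant sequence of policies gives necessity in Theorem 4. Moreover, if no reserve exists, the largest steady-state backlog tends to infinity in probability as the distortion approaches $\bar D$.

*Proof.* Replacing $g_k$ by $\min(g_k,X_k)$ keeps an action allowed and does not change (1). We may therefore assume

$$g_k\le X_k,\qquad X_{k+1}=X_k+x(a_k). \tag{5}$$

Extend each trajectory to $k\le0$ with idle actions and empty queues. Under $\pi^i$,

$$\limsup_n\frac1n\sum_{k=1}^n\mathbb E[D_k]\le\bar D^i,\qquad \frac1n\sum_{k=1}^n\mathbb E[T_k]\le\bar E,\qquad \frac1n\sum_{k=1}^n\mathbb E[x(a_k)]\to0 .$$

The first relation is Fatou's lemma for bounded variables, and the second follows from (1). The third holds because $X_{n+1}/n$ is bounded and tends to zero in probability.

Shift the trajectory $(\omega,X,a)$ of $\pi^i$ by an independent time, uniform on $\{1,\dots,n_i\}$, with $n_i\to\infty$ sufficiently fast. The law of $\omega$ is unchanged and the other coordinates lie in a compact space. So a subsequence converges in law to a stationary process $(\omega,\hat X,\hat a)$. This process satisfies (5), $\hat X_0$ has law $\mu$, and $\hat a_0$ satisfies (2).

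Since the law of $\omega$ is fixed, expectations converge for all bounded functions that are measurable in $\omega$ and continuous in the other coordinates [17]. Testing with the distance to $\bar{\mathcal A}(S_j)$ shows that $\hat a_j\in\bar{\mathcal A}(S_j)$. Thus $\mathbb E[\hat a_0\mid S_0]$ is a plan, and $\hat a_j\in F(S_j)$ by Lemma 2.

Next, let $\varphi$ be a continuous function of $(X_{t+1},a_t)_{t\le j}$, and let $\psi(\omega)$ be bounded and measurable. Causality gives $\mathbb E[\varphi\psi]=\mathbb E[\varphi\,\mathbb E[\psi\mid\mathcal F_j]]$, and this identity passes to the limit. Hence

$$\text{the conditional law of }(\hat X_{t+1},\hat a_t)_{t\le j}\text{ given }\omega\text{ is }\mathcal F_j\text{-measurable.} \tag{6}$$

Let $\chi$ be the indicator of $\{\hat X_1\le K\mathbf 1\}$. Put

$$q=\mathbb E[\chi\mid\omega],\qquad A=\{q>0\},\qquad y_j=\mathbb E[\chi\hat a_j\mid\omega]/q\ \text{ on }A,$$

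and let $y_j$ follow any plan off $A$. By (6), $A\in\mathcal F_0$ and $y_j$ is $\mathcal F_j$-measurable. By convexity, $y_j\in F(S_j)$. By (5), $\chi\sum_{j=1}^nx(\hat a_j)\ge-\chi K\mathbf 1$, and conditioning on $\omega$ gives (4). Finally, $\Pr(A)\ge\mathbb E[q]=\mu([0,K]^L)$. ∎

### C. Sufficiency

Assume that a plan and a reserve exist. Lemma 8 treats the part of the flow that no choice within $F$ can influence. Lemma 9 controls the remaining part, using the infinite past and ignoring the batteries. Lemma 10 turns the result into a policy.

Let $W$ be the linear space parallel to $M$, and put $V=x(W)\subseteq\mathbb R^L$. A linear functional is constant on $M$ if and only if it is a.s. constant on $F(S_0)$. To see this, compare the rules that maximize and minimize it. In particular, $F(S_0)-F(S_0)\subseteq W$ a.s.

Choose a simplex in $M$ that contains a relative neighborhood of $\bar b$, and $F$-valued rules $b_0,\dots,b_d$ whose means are its vertices. For some $\epsilon\in(0,1]$, barycentric coordinates give convex combinations $b^v$ of these rules with

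$$\mathbb E[b^v(S_0)]=\bar b+v\qquad(v\in W,\ |v|\le\epsilon).$$

Write $x(b^0(s))=\xi(s)+x(\phi(s))$, where $\xi(s)\in V^\perp$ and $\phi(s)\in W$ depend linearly on $x(b^0(s))$. Both have mean zero, since $x(\bar b)=0$.

**Lemma 8.** *There is a stationary sequence $u_k\in\mathbb R^L$, with $u_k$ being $\mathcal F_{k-1}$-measurable, such that $u_{k+1}-u_k=\xi(S_k)$.*

*Proof.* We first show that $V^\perp$ has a basis of nonnegative vectors. By (3), $w\in V^\perp$ exactly when $w\cdot x$ is a.s. constant on each $F_i(S_0)$. On such a set the flows lie on the axes and have a common sign. So this property persists when the entries of $w$ are replaced by their absolute values. Hence the positive and negative parts of $w$ lie in $V^\perp$.

Fix a nonnegative basis vector $w$ and put $\zeta_k=w\cdot\xi(S_k)$. For $k\ge1$ this equals $w\cdot x(y_k)$. Define

$$r_k=\sup_{n\ge k}\Big(-\sum_{j=k}^{n-1}\zeta_j\Big)\ge0 .$$

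By (4), $r_1$ is finite on $A$. Finiteness is a shift-invariant event, so $r_k$ is finite a.s.

From $r_k=\max(0,r_{k+1}-\zeta_k)$ we get $r_{k+1}-r_k=\min(r_{k+1},\zeta_k)$. This difference is bounded, so it has mean zero by stationarity. It is at most $\zeta_k$, which also has mean zero. Therefore it equals $\zeta_k$ a.s. By ergodicity,

$$\sup_{j\le k}\sum_{t=j}^{k-1}\zeta_t=r_k-\inf_{j\le k}r_j=r_k-\operatorname{ess\,inf}r_0 .$$

The left side is $\mathcal F_{k-1}$-measurable, and the right side is finite with increments $\zeta_k$. Define $u_k\in V^\perp$ by setting $w\cdot u_k$ equal to this quantity for each basis vector $w$. ∎

The next lemma is the main step. A steering rule $b^v$ works on typical blocks of input, but it may empty a queue on the others. We therefore give it a weight proportional to the current safety margin. A bad block then costs at most half the margin, while a good block multiplies a small margin by a fixed factor. Only the frequency of bad blocks matters, so no mixing rate is needed.

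**Lemma 9.** *There are allowed $\mathcal F_k$-measurable actions $a_k$, $k\ge1$, such that $\frac1n\sum_{k\le n}a_k\to\bar b$ in probability, and the sums $Z_n=\sum_{k\le n}x(a_k)$ are tight and a.s. bounded below.*

*Proof.* Steps 1–4 construct actions in $F(S_k)$. Step 5 adapts them to the finite model.

*Step 1: constants and good blocks.* Let $C\ge1$ bound $|x(a)|$, $|x(a)-x(a')|$ and $|a-b^0(s)+\phi(s)|$ for all $s$ and $a,a'\in F(s)$.

Consider a set $I\subseteq\{1,\dots,L\}$. If $V$ contains a vector that is positive on $I$, fix $v_I\in W$ with $|v_I|\le\epsilon$ and $x(v_I)_l\ge\beta$ for $l\in I$. One $\beta\in(0,1]$ serves all such sets. For the other sets put $v_I=0$.

We will choose a small $\eta\in(0,1)$ and then a large integer $m\ge K/\eta$. Let $A_t\in\mathcal F_t$ be the event $A$ shifted to time $t$. Call the block $[k,k+m)$ *good* if:

1. $\big|\sum_{j=k}^{k+m-1}\big(b_i(S_j)-\mathbb E[b_i(S_0)]\big)\big|\le\eta m$ for $i=0,\dots,d$;
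2. $|u_k|\le\eta m$;
3. $A_t$ occurs for some $t$ with $k+m-\eta m\le t<k+m$.

Otherwise call it *bad*. Its status is known at its end.

Call a slot *regular* if all $m$ blocks containing it are good. For fixed $\eta$, the probability that slot $0$ is regular tends to one as $m\to\infty$. Indeed, by the ergodic theorem, centered sums over subintervals of $[-m,m]$ are uniformly $o(m)$ a.s. Apply this to $b_i(S_j)$, to $\xi(S_j)=u_{j+1}-u_j$, and to the indicator of $A_j$.

*Step 2: the actions.* Let $\tau$ be the first $k\ge1$ such that $A_{k-1}$ occurs and $|u_k|\le m$. For large $m$ it is finite a.s. Use $b^0$ before $\tau$. From then on define

$$G_\tau=0,\qquad G_{k+1}=G_k+a_k-b^0(S_k)+\phi(S_k),\qquad Y_k=5Cm\mathbf 1+u_k+x(G_k).$$

Then $G_k\in W$ and $Y_{k+1}-Y_k=x(a_k)$.

Divide time from $\tau$ into blocks of length $m$. At the start $k$ of each block we hold a *margin* $\rho\in(0,2)$, determined by the past. We also hold a *fallback*, which is a sequence of $\mathcal F_j$-measurable actions $z_j\in F(S_j)$, $j\ge k$, satisfying

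$$Y_k+\sum_{j=k}^{n-1}x(z_j)\ge2Cm\rho\,\mathbf 1\qquad\text{for all }n\ge k. \tag{7}$$

At time $\tau$, take $\rho=1$ and the reserve shifted to $\tau-1$. This is valid because $Y_\tau\ge4Cm\mathbf 1$ and $K\le Cm$.

During the block use

$$a_j=(1-\theta)z_j+\theta\,b^v(S_j),\qquad\theta=\min(\rho,1).$$

If $\rho<1$, take $v=v_I$ with $I=\{l:Y_{k,l}<4Cm\}$. If $\rho\ge1$, let $v$ be the point of the $\epsilon$-ball of $W$ nearest to $-G_k/m$.

*Step 3: updating the margin.* Within the block, the cumulative flow differs from that of the fallback by at most $\theta Cm\le\rho Cm$. So $Y$ stays nonnegative, and the old fallback satisfies (7) at time $k+m$ with margin $\rho/2$. After a bad block we keep it and set $\rho'=\rho/2$.

After a good block, let $y'$ be the reserve shifted to the last time $t$ in condition 3. Its cumulative flows from $k+m$ onward are at least $-(K+C\eta m)\mathbf 1$. Take $(1-\theta)z_j+\theta y'_j$ as the new fallback. By condition 1, the left side of (7) at time $k+m$ is then at least

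$$(1-\theta)\,2Cm\rho\,\mathbf 1+\theta\big(Y_k+m\,x(v)-C_1\eta m\mathbf 1\big). \tag{8}$$

Here and below, $C_1$ is a sufficiently large constant independent of $\eta$ and $m$. We require $C_1\eta\le\beta/2$. There are two cases.

*Case $\rho<1$.* The vector $-x(G_k)=5Cm\mathbf 1+u_k-Y_k$ lies in $V$, and by condition 2 it is positive on $I$. Hence $x(v)_l\ge\beta$ for $l\in I$, and $Y_{k,l}\ge2Cm\rho$ by (7). For $l\notin I$ we have $Y_{k,l}+mx(v)_l\ge3Cm$. Thus $Y_k+mx(v)\ge(2C\rho+\beta)m\mathbf 1$. By (8) we may set

$$\rho'=\rho\Big(1+\frac{\beta}{4C}\Big)<2 .$$

*Case $\rho\ge1$.* Now $Y_k+mx(v)$ is a convex combination of $Y_k$ and $5Cm\mathbf 1+u_k$. Both are at least $2Cm\rho\mathbf 1$. By (8) we may set $\rho'=\rho(1-C_1\eta)$. Since $\theta=1$, condition 1 also gives

$$|G_{k+m}|\le(|G_k|-\epsilon m)^++C_1\eta m .$$

*Step 4: tightness.* At block starts define

$$\Phi=\frac{|G_k|}{m}+\Lambda\log\frac2\rho,\qquad\Lambda=\frac{C+1}{\log(1+\beta/(4C))}.$$

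A bad block raises $\Phi$ by at most $C+\Lambda\log2$. A good block with $\rho<1$ lowers it by at least $1$. A good block with $\rho\ge1$ gives

$$\Phi'\le\max(\Phi-\epsilon,\ \Lambda\log2)+(1+2\Lambda)C_1\eta .$$

Fix $\eta$ so that also $(1+2\Lambda)C_1\eta\le\epsilon/2$. Put $C_2=C+\Lambda\log2+1$. Then in all cases

$$\Phi'\le\max\big\{C_2,\ \Phi-\epsilon/2+C_2\,1\{\text{the block is bad}\}\big\},$$

and initially $\Phi\le C_2$. Every slot of a bad block is irregular. Iterating, we obtain at each block start $k$

$$|G_k|\le m\Phi\le C_2m+\sup_{j\le k}\sum_{t=j}^{k-1}\Big(C_2\,1\{t\text{ is irregular}\}-\frac\epsilon2\Big). \tag{9}$$

Since $C_2$ does not depend on $m$, we can fix $m$ so large that the summands have negative mean. The right side of (9) is then stationary and a.s. finite, as in [8].

Every slot after $\tau$ is within $m$ slots of a block start, and $G$ has bounded increments. So $G_k$ and $Y_k$ are tight, where both are set to zero before $\tau$. For $n\ge\tau$ we have $Z_n=Z_{\tau-1}+Y_{n+1}-Y_\tau$ with $Y_{n+1}\ge0$, which proves both claims about $Z_n$. Since $G_n/n\to0$ in probability, the definition of $G$ and the ergodic theorem give $\frac1n\sum_{k\le n}a_k\to\bar b$ in probability.

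*Step 5: the finite model.* The convex hull of a compact subset of the coordinate axes is a polytope. So $x(F(s))$ is a polytope by (3). Choose a finite set $\mathcal A_0(s)\subseteq\mathcal A(s)\cap F(s)$ whose convex hull contains all $b_i(s)$ and has flow set $x(F(s))$. Replace each reserve action by a point of this hull with the same flow. Steps 1–4 then produce convex combinations of the elements of $\mathcal A_0(S_k)$.

We round these greedily, as in the chairman assignment problem [18]. Keep a credit, initially zero, for each state $s$ and each element of $\mathcal A_0(s)$. In state $s$, add the current weights to the credits, play an element with the largest credit, and subtract one from that credit. The credits of a state sum to zero and stay above $-1$, so they are bounded. The partial sums of the actions therefore change by a bounded amount, which preserves all the claims. ∎

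Let $X^\circ_k$ be the queue obtained by applying these actions to empty buffers. Coordinatewise,

$$X^\circ_{n+1}=\max_{1\le j\le n}(f_j+Z_n-Z_j)\le B\mathbf 1+Z_n-\inf_jZ_j ,$$

so $X_k^\circ$ is tight. The following lemma therefore completes the proof of Theorem 4.

**Lemma 10.** *Let $a_k$, $k\ge1$, be allowed $\mathcal F_k$-measurable actions whose averages converge in probability to the mean $\bar b$ of a plan. Suppose that their queue $X^\circ_k$, started empty, is tight. Then some $\bar D$-feasible policy has a backlog law that is a weak limit point of $\mu_n=\frac1n\sum_{k\le n}\operatorname{Law}(X_k^\circ)$.*

*Proof.* *Finite windows.* Let $a_k^{(\ell)}$ be a measurably chosen allowed action nearest to $\mathbb E[a_k\mid\omega_{-\ell},\dots,\omega_k]$. By martingale convergence, $a_k^{(\ell)}\to a_k$ a.s. as $\ell\to\infty$.

*Flushing.* Choose $\gamma_0>0$ such that $p_l=\Pr(g_l(S_0,T_{max})\ge\gamma_0)>0$ for all $l$. Choose $\kappa>0$ smaller than all the numbers $p_l/(2L)$ and $\bar E_l/(2T_{max})$.

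A *flush* of length $r$ skips all source blocks. It idles for its first half and splits its second half into $L$ equal parts, up to rounding. In part $l$, sensor $l$ offers $\gamma_0$ bits at peak energy in the first $\lceil\kappa r\rceil$ slots that permit it. With probability tending to one as $r\to\infty$, the flush is affordable from empty batteries and offers each queue at least $\gamma r$ bits, where $\gamma=\kappa\gamma_0$.

*Frames.* Given $\delta$, $n$ and $\ell$, put $r=\lceil\delta n\rceil$ and $N=n+2r$. A frame of $N$ slots that starts with all queues empty is a *working frame*. It idles for $r$ slots, plays the time-shifted actions $a_1^{(\ell)},\dots,a_n^{(\ell)}$, and flushes for $r$ slots. Any other frame is a single flush of length $N$. Unaffordable actions are replaced by the idle action.

Call a frame *successful* if the input has the following properties.

- Both kinds of frame would be affordable from empty batteries.
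- The long flush would offer $\gamma N$ bits to each queue.
- The working frame would end with empty queues.
- The shifted actions satisfy $\sum_{j\le n}|a_j^{(\ell)}-a_j|\le\delta$ and $\big|\frac1n\sum_{j\le n}a_j-\bar b\big|\le\delta$.

For all large $n$, and then large $\ell$, the failure probability is at most $\delta^2$. To check affordability, note that the idle period collects $\delta n\bar E+o(n)$. Convergence of the averages and monotonicity of the cumulative energies show that the largest subsequent energy deficit is $o(n)$ in probability. The final flush empties the queues with high probability because $X^\circ_{n+1}$ is tight.

*Stages.* Take $\delta_i=2^{-i}$ and corresponding $n_i\ge2^i$ and $\ell_i$. Choose them so that $N_i$ increases and $\mu_{n_i}$ converges weakly to a law $\mu$. Pick integers $\sigma_i>2^iN_i+\ell_i$ with $\sigma_{i+1}\ge3\sigma_i$. From the seed, independently draw $t_i$ uniform on the integers of $[\sigma_i,2\sigma_i)$ and $o_i$ uniform on those of $[0,N_i)$.

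The policy idles until $t_1$. In stage $i$, which is the interval $[t_i,t_{i+1})$, it idles for $o_i$ slots and then runs frames of type $i$. The last frame is cut off at $t_{i+1}$.

Queues grow only in working frames, so in stage $i$ they never exceed $BN_i$. Hence they are empty after $J=\lceil B/\gamma\rceil$ consecutive successful frames. Call a frame *normal* if it and $J$ immediate predecessors in its stage are successful. A normal frame is a working frame that runs as designed.

*Distortion.* Given the seed, the failure indicators of stage $i$, continued indefinitely, form a stationary sequence. By the maximal ergodic inequality, their running average ever exceeds $\delta_i$ with probability at most $\delta_i$. By the Borel–Cantelli lemma, a.s. for all large $i$ and all $t$, at most $J+(J+1)\delta_it$ of the first $t$ frames of stage $i$ are not normal.

A complete normal frame has average distortion within $O(\delta_i)$ of that of $\bar b$. The offsets, first $J$ frames and incomplete frames of stages $1,\dots,i$ occupy $O(iN_i)=o(\sigma_i)$ slots. So the average distortion converges a.s. to that of $\bar b$, which is at most $\bar D$.

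*Backlog.* The stage $i$ containing slot $k$ tends to infinity with $k$, uniformly in the seed. For each fixed $i$,

$$\Pr\big(0\le k-t_i<(J+1)N_i\big)\le(J+1)2^{-i}.$$

So, with probability tending to one, $k$ is at least $(J+1)N_i$ slots into its stage. Condition on stage boundaries for which this holds. The position of $k$ in its frame is then uniform and independent of the input. With probability $1-O(\delta_i)$, the frame is normal and $k$ is one of its $n_i$ middle slots. In that case each coordinate of $X_k$ is within $2\delta_i$ of the time-shifted queue $X^\circ$. Hence $X_k$ converges in law to $\mu$. ∎

**Remark 11.** For one sensor with finitely many states, peak limits are needed only at the optimum. Drop them, and let $D^*$ be the infimum of the distortions of plans that mix finitely many actions. Every $\bar D>D^*$ is feasible by Remark 5, applied to a bounded subsystem.

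Conversely, relaxing the flow constraint to $\mathbb E[f]\le\mathbb E[g]$ does not change $D^*$. Skipping all blocks and transmitting rarely satisfies this constraint and the energy constraint strictly. Lagrange duality thus gives $\lambda,\nu\ge0$ with $\mathbb E\inf_a[D+\lambda(T-\bar E)+\nu x(a)]=D^*$. Summing along a trajectory that satisfies (5) gives $\frac1n\sum_{k\le n}D_k\ge D^*-\nu X_{n+1}/n-o(1)$ a.s. So no $\bar D<D^*$ is feasible.

### D. Suboptimality of Fixed Allocations

**Example 12.** In Example 1 let $h=1$ and $E_k=1/2$. The necessary condition of [1, Prop. 3] asks for one allocation with $f<\log(1+T_t)\le T_t$ and $T_s+T_t\le1/2$. This forces $fT_s\le1/16$, and hence $\bar D\ge e^{-1/16}>0.93$.

Instead, use $T_s=f=1$ with weight $1/5$, skip otherwise, and transmit with $T_t=e^{1/5}-1$. This is a plan with energy below $0.43$ and distortion $(4+e^{-1})/5<0.88$. By Remark 5, $\bar D=0.88$ is feasible in the finite model. So the condition of [1] is not necessary under separate convexity alone, and its class of fixed allocations is not optimal.

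## IV. Backlog at Minimum Distortion

We now take $L=1$ and ask how small the backlog can be. Assume that a plan exists. By (3), the pairs $(f,g)$ available in $F(S_k)$ form a rectangle $[f_k^-,f_k^+]\times[g_k^-,g_k^+]$. The number of bits needed at time $k$ to remain in $F$ forever is

$$\Delta_k=\sup_{n\ge k}\Big\{g_n^-+\sum_{j=k}^{n-1}(g_j^--f_j^+)\Big\}.$$

This depends on the future. Let $R_k$ be its conditional essential supremum given $\mathcal F_{k-1}$. That is, $R_k$ is the smallest $\mathcal F_{k-1}$-measurable variable in $[0,\infty]$ that dominates $\Delta_k$ a.s. Define the stationary process

$$X_k^*=\sup_{j\le k}\Big\{\max(R_j,f_{j-1}^-)+\sum_{t=j}^{k-1}(f_t^--g_t^+)\Big\}. \tag{10}$$

**Proposition 13.** *Let $L=1$ and suppose that a plan for $\bar D$ exists.*

*(a) In both models, every law $\mu$ as in Proposition 6 stochastically dominates the law of $X_0^*$. This includes the backlog law of every $\bar D$-feasible policy.*

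*(b) In both models, the following are equivalent: $\bar D$ is feasible; $X_0^*<\infty$ a.s.; $\Pr(R_1<\infty)>0$.*

*(c) In the time-sharing model, suppose that $\bar D$ is feasible and that every $F$-valued rule with zero mean flow is a plan. Then some $\bar D$-feasible policy has the law of $X_0^*$ as its backlog law.*

**Remark 14.** Formula (10) is Loynes' formula with a moving floor $R_j$, which represents the bits held against every future that the past has not excluded. Under the hypotheses of (c), one policy minimizes all steady-state backlog quantiles at once.

*Proof.* (a) Take the limit process from the proof of Proposition 6. By (5) and $\hat a_j\in F(S_j)$, we have $\hat X_k\ge\Delta_k$. The lower endpoint of the support of the conditional law of $\hat X_k$ given $\omega$ therefore dominates $\Delta_k$. By (6) this endpoint is $\mathcal F_{k-1}$-measurable, so $\hat X_k\ge R_k$. Also, (5) gives $\hat X_j\ge f_{j-1}^-$ and $\hat X_{t+1}\ge\hat X_t+f_t^--g_t^+$. Together these yield $\hat X_k\ge X_k^*$.

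(b) Feasibility implies $X_0^*<\infty$ a.s. by (a), and then $R_1<\infty$ a.s. Conversely, suppose that $A=\{R_1\le K\}$ has positive probability. The actions with $(f,g)=(f_k^+,g_k^-)$ form a reserve on $A$, and Theorem 4 applies.

(c) By (10),

$$X_{k+1}^*=\max\big\{R_{k+1},\ [X_k^*-g_k^+]^++f_k^-\big\}.$$

We have $X_k^*\ge R_k\ge g_k^-$. The variable $R_k+f_k^+-g_k^-$ is $\mathcal F_k$-measurable and dominates $\Delta_{k+1}$, so it dominates $R_{k+1}$. Thus

$$[X_k^*-g_k^+]^++f_k^-\le X_{k+1}^*\le X_k^*-g_k^-+f_k^+ .$$

This is the interval reachable from $X_k^*$ by actions in $F(S_k)$ with $g\le X_k^*$. A measurable selection gives stationary ergodic, $\mathcal F_k$-measurable actions $a_k$ that generate $X^*$.

Their flow is bounded and is the increment of a finite stationary process, so it has mean zero. By hypothesis, $\mathbb E[a_0\mid S_0]$ is a plan. Their queue started empty is at most $X_k^*$. Lemma 10 now gives a feasible policy whose backlog law is dominated by that of $X_0^*$. Part (a) gives equality. ∎

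**Example 15.** In Example 1 let $S_k\in\{0,1\}$ with $\Pr(S_k=1)=1/3$. The channel gain is $0$ in state $0$ and $(e-2)e^{3/2}$ in state $1$. Put $T_1=(1-e^{-3/2})/(e-2)$, and let the harvest be constant and equal to $1/2+T_1/3$.

To find $F$, we minimize $D+\lambda T+(f-g)/e$ with $\lambda=1-2/e$. The channel term has the unique minimizer $(T_t,g)=(T_1,3/2)$ in state $1$ and $(0,0)$ in state $0$.

The source term is $e^{-fT_s}+\lambda T_s+f/e$. For $T_s\le1/e$, its minimum over $f$ is $1+\lambda T_s$, attained only at $f=0$. For $T_s=e^{t-1}$ with $0<t\le1$, its minimum is attained only at $f=t/T_s$ and equals

$$1+e^t\big(\psi(1)-\psi(t)\big),\qquad\psi(t)=e^{-t}-(1+t)e^{-2t}.$$

Since $\psi'(t)=e^{-2t}(1+2t-e^t)>0$ on $(0,1]$, the only minimizers are $(T_s,f)=(0,0)$ and $(1,1)$.

Mixing these two equally balances both flow and energy. The least distortion of a plan is therefore $D^*=(1+e^{-1})/2$. At $\bar D=D^*$, the face $F(s)$ is the segment between the two minimizing actions, so

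$$f_k^-=0,\qquad f_k^+=1,\qquad g_k^\pm=\tfrac32S_k .$$

The hypothesis on zero-flow rules in Proposition 13(c) holds. The outcome now depends on the memory of the channel.

- If $S_k$ is i.i.d., arbitrarily long runs of ones are possible after every past, so $R_1=\infty$. Then $D^*$ is infeasible, and the steady-state backlog diverges in probability as $\bar D\downarrow D^*$.
- Let $S_k$ be the Markov chain in which $1$ is always followed by $0$, and $0$ is followed by a fair coin. It has the same marginal. Here $R_k=3/2$ after a $0$ and $R_k=1/2$ after a $1$, so $D^*$ is feasible. Moreover $X_k^*=R_k$. With time sharing, the least backlog law puts mass $2/3$ at $3/2$ and mass $1/3$ at $1/2$.

## V. Policies Based on Marginal Statistics

The policies of [1] are computed from marginal statistics, while the construction of Sec. III uses the whole law of the input. We show that the marginals are not enough, even when feasibility is promised.

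**Proposition 16.** *Consider the system of Example 15, in either model. For every policy $\pi$ there is a stationary ergodic channel process with $\Pr(S_0=1)=1/3$ for which $D^*$ is feasible but $\pi$ is not $D^*$-feasible.*

*Proof.* Let $\mathcal M$ be the compact metrizable space of stationary laws on $\{0,1\}^{\mathbb Z}$ with this marginal. Laws of periodic orbits are dense among all stationary laws [19]. They are also dense in $\mathcal M$, because repeating a period and appending a relatively short constant run corrects the frequency of ones to exactly $1/3$.

Ergodic laws form a $G_\delta$ set [19]. So do zero-entropy laws, by upper semicontinuity of the entropy rate. Both sets contain the periodic laws. Hence the zero-entropy ergodic laws form a dense $G_\delta$ subset $\mathcal M_0$ of $\mathcal M$.

Under a law in $\mathcal M_0$ the future is a.s. a function of the past, so $R_1=\Delta_1$. This is finite because $\mathbb E[g_0^--f_0^+]=-1/2$. Thus $D^*$ is feasible throughout $\mathcal M_0$.

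Suppose that $\pi$ is $D^*$-feasible for every ergodic law in $\mathcal M$ for which $D^*$ is feasible. For a positive integer $K$, let $O_K$ be the set of laws under which $\pi$ has $\Pr(X_k>K)>1/2$ for some $k$. Each of these probabilities is a linear function of a finite-dimensional marginal, so $O_K$ is open.

We show that $O_K$ is dense. Take a periodic law in $\mathcal M$, with a period word $w$ of length $n$. Let $w'=1^r0^{2r}$ with $r>2(K+n)$. Concatenate independent words, equal to $w'$ with probability $\delta$ and to $w$ otherwise, and take the stationary version. This law is ergodic, belongs to $\mathcal M$, and tends to the periodic law as $\delta\to0$. The sum of $f_k^+-g_k^-$ over either word is positive. So $\Delta_1$ is bounded, $D^*$ is feasible, and $\pi$ is $D^*$-feasible.

If slot $0$ lies in a copy of $w$, then, whatever the past, the next word is $w'$ with probability $\delta$. In that case every sequence of actions in $F$ has a cumulative flow that falls to $n-r/2<-K$ or lower. So the event $A$ of any reserve of level $K$ is contained, up to a null set, in the event that slot $0$ lies in a copy of $w'$. For small $\delta$ this event has probability below $1/4$. By Proposition 6, the backlog law of $\pi$ gives $[0,K]$ mass below $1/4$. Hence the channel law lies in $O_K$.

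By Baire's theorem, some law lies in $\mathcal M_0\cap\bigcap_KO_K$. Under it $D^*$ is feasible, but the backlog of $\pi$ is not tight. This contradicts the assumption on $\pi$. ∎

## VI. Conclusions

For peak-limited sensors with stationary ergodic inputs, and with finitely many states or time sharing, feasibility is decided by a plan and a reserve. The plan depends only on marginals. The reserve matters only on the boundary, and it depends on which futures the past can exclude. For one sensor, the same notion gives a stochastic lower bound on the backlog, which is exact under the hypotheses of Proposition 13(c). The policies constructed here use the law of the input, and Proposition 16 shows that the marginals cannot replace it in general. Stability has been understood as convergence in distribution, as in [1]; we make no claim about time-averaged backlog moments.
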